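# Statistical Priors Without Batch Normalization: Label-Noise SGD Writes Channel Statistics into LayerNorm Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free knowledge distillation (DFKD) guides synthesis with the channel means and variances recorded by Batch Normalization (BN). LayerNorm (LN) teachers keep no such record and are generally assumed to contain no channel statistics. We prove that training can write these statistics into the weights. The mechanism is an exact identity: the sharpness that can be removed by shifting and rescaling LN channels is a BN-type matching loss.

Our main theorem covers any smooth LN network, with all layers trained. It assumes SGD with a small step size $\eta$ and freshly sampled noisy labels, started near a regular interpolating solution. After order $\eta^{-2}$ steps, the training distribution nearly satisfies two explicit moment equations per channel, at every LN layer that feeds a linear map with a bias. At the last layer, for square loss or sigmoid cross-entropy with label flips, they give the ordinary mean and variance of each nondegenerate channel in closed form. For softmax with sampled label smoothing, they give the mean.

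The equations yield a real-data risk guarantee for students of any architecture. It is minimax optimal for nondegenerate square-loss teachers at equilibrium on a frozen backbone. We also construct a task where the recovered means give a nearly perfect student, while a minimum-norm teacher with a perfect semantic prior gives a near-chance one.

## 1. Introduction

Knowledge distillation trains a compact student to imitate a large teacher [2]. When the training data cannot be shared, DFKD must first synthesize the inputs on which this imitation takes place. Leading methods make the synthetic inputs reproduce the channel means and variances held in the teacher's BN buffers [4, 5].

ViT, Swin and ConvNeXt use LN and have no such buffers. He et al. [1] showed that existing methods lose tens of accuracy points on these teachers. They also showed that the statistics remain useful. When the moments of a ViT are measured on real data and supplied as an oracle, the deepest block alone gives nearly the benefit of all blocks. Taking these moments to be unavailable, they replace them with priors built from class names and a spatial template. This raises a question about the premise: *does a BN-free teacher really contain no channel statistics?*

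The answer depends on how the teacher was trained. An LN layer ends with a gain $\gamma_j$ and a bias $\beta_j$ for each channel, and the next linear layer can undo a change in either. Each channel therefore has two degrees of freedom that do not affect the loss. They do affect the gradient noise, and label-noise SGD moves them to values determined by the data.

The simplest case is square loss without weight decay. Let the head have $C$ outputs and columns $W_j$. At equilibrium, every channel with $W_j\ne0$ satisfies

$$
\mu_j=-\frac{\beta_j}{\gamma_j},\qquad
\sigma_j^2=\frac{\|W_j\|^2\,(1+\mu_j^2)}{C\gamma_j^2-\|W_j\|^2}. \tag{1}
$$

Here $\mu_j$ and $\sigma_j^2$ are the mean and variance of the deepest normalized feature on the real training data. The formula is the same for every backbone and every dataset size.

We make three contributions.

- We show that a BN-type matching loss is already part of the sharpness of an LN network (Theorem 3.1).
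- We prove that small-step label-noise SGD, started near a regular interpolating solution, stores two moment equations per channel (Theorem 4.1). We solve them at the deepest layer, with or without weight decay (Corollary 4.2).
- We derive a real-data guarantee for arbitrary students, with a matching lower bound for frozen backbones (Theorem 4.3). We then show that semantic priors cannot in general replace the stored statistics (Theorem 4.4).

## 2. Related Work

### 2.1 Data-Free Knowledge Distillation

Early DFKD saved activation statistics as metadata [3]. Later work used BN buffers instead [4, 5] and combined them with adversarial synthesis [6]. Language-derived priors were introduced in [7] and developed for BN-free teachers in [1]. Proposition A.1 of [1] shows that, under Neural Collapse, matching the deepest channel moments at low classification loss aligns synthetic and real features. It takes those moments as given.

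Other work extracts information from the weights themselves. Reconstruction from first-order optimality conditions [8] sees only margin points and can have many spurious solutions [9]. Guarantees for random features need more parameters than the dataset has coordinates [10]. The LN gain also reveals a null direction of the activation covariance [11], but that direction is the same for every input distribution. Our formulas recover statistics that depend on the data, at any width that fits it.

### 2.2 Gradient Noise and Parameter Symmetry

Label-noise SGD reduces the trace of the Hessian [12, 13]. Li, Wang and Arora [14] identified its small-step limit as a gradient flow on the manifold of minimizers, and [15] treats Adam. The flow behind Theorem 4.1 is that of [14] with a weight-decay term. We derive it directly to obtain a finite-step bound. It is also known that reparameterization changes sharpness [18] and that centering lowers curvature [19, 20].

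The closest work is on noise equilibria of symmetries [16, 17]. Our second moment equation is the balance condition of Ziyin et al. [17] for a rescaling symmetry. They also relate the equilibrium of a two-layer linear network to its input covariance. Their framework requires a symmetric generator, which supplies a conserved quantity. The channel shift has a nonsymmetric generator, and it is the shift that stores the mean. What is new here is the joint treatment of shift and scale, the identity with a BN loss, and the resulting recovery of BN statistics from a fully trained network.

## 3. Revisiting Statistical Priors in BN-Free Teachers

### 3.1 The Role of the Affine Parameters

**Setup.** Let $P$ be the training distribution on a compact set $\mathcal X$. The teacher $\mathcal T_\theta(x)\in\mathbb R^C$ is smooth in $\theta\in\mathbb R^p$, and all its $\theta$-derivatives are jointly continuous in $(\theta,x)$. This includes ViT, Swin and ConvNeXt with the usual positive LN stabilizer.

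The loss is $\ell(z,y)=A(z)-\langle y,z\rangle$ for one of the three functions $A$ in Table 1. Write $F=\nabla^2A$. Each input has bounded target logits $z^*(x)$, and each visit to $x$ draws a fresh bounded label with

$$
\mathbb E[y\mid x]=\nabla A(z^*(x)),\qquad \operatorname{Cov}(y\mid x)=F(z^*(x)). \tag{2}
$$

**Table 1.** Standard label noise satisfying (2). In each row, $\omega_0=\operatorname{tr}F(z^*(x))$ is a known positive constant.

| Loss | $A(z)$ | Sampled label | $F(z^*(x))$ |
|---|---|---|---|
| Square | $\frac12\lVert z\rVert^2$ | $z^*(x)$ plus independent random signs | $I$ |
| Sigmoid | $\sum_c\log(1+e^{z_c})$ | each bit flipped independently with probability $q\in(0,\frac12)$ | $q(1-q)I$ |
| Softmax | $\log\sum_ce^{z_c}$ | class replaced by a uniform one with probability $q\in(0,1)$ | constant trace |

Let $L(\theta)\ge0$ be the expected loss minus its value at the target logits, and let $\Gamma=\{L=0\}$.

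**Sites.** A *site* is a part of the network that maps tokens $u_1,\dots,u_N$ to

$$
Wh_n+b,\qquad h_n=\gamma\odot u_n+\beta .
$$

Neither $h_n$ nor $(\gamma,\beta,W,b)$ is used elsewhere. In a ViT, the sites are the LN layers before the query–key–value maps, the MLPs and the head, with $u_n$ the normalized tokens. The *deepest site* has $N=1$ and $\mathcal T_\theta=Wh+b$. Pooling after the final LN, as in Swin, is absorbed into $u$.

For $a>0$ and $c\in\mathbb R$, the *channel reparameterization*

$$
(\gamma_j,\ \beta_j,\ W_j,\ b)\ \mapsto\ (a\gamma_j,\ a\beta_j+c,\ W_j/a,\ b-cW_j/a) \tag{3}
$$

replaces $h_{nj}$ by $ah_{nj}+c$ and leaves the output of the site unchanged.

### 3.2 Why Would Training Record Statistics?

Let $\xi$ have mean zero and covariance $F(\mathcal T_\theta(x))$. Put $g=\nabla_\theta\langle\xi,\mathcal T_\theta(x)\rangle$, with $\xi$ held fixed. The *sharpness* under an input distribution $Q$ is the Fisher trace

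$$
R_Q(\theta)=\mathbb E_{x\sim Q}\,\mathbb E_\xi\|g\|^2 .
$$

It needs no labels, and $R_P=\operatorname{tr}\nabla^2L$ on $\Gamma$. If $\delta_n$ is the backpropagated gradient at the $n$-th output of a site, then

$$
g_b=\sum_n\delta_n,\quad g_{W_j}=\sum_nh_{nj}\delta_n,\quad g_{\beta_j}=\langle W_j,g_b\rangle,\quad g_{\gamma_j}=\sum_nu_{nj}\langle W_j,\delta_n\rangle. \tag{4}
$$

With expectations over $Q$ and $\xi$, define

$$
\omega=\mathbb E\|g_b\|^2,\quad m_j=\frac{\mathbb E\langle g_{W_j},g_b\rangle}{\omega},\quad s_j^2=\frac{\mathbb E\|g_{W_j}\|^2}{\omega}-m_j^2,\quad r_j^2=\frac{\mathbb E[g_{\gamma_j}^2+g_{\beta_j}^2]}{\omega}.
$$

For a single token, $m_j$ and $s_j^2$ are the mean and variance of $h_j$ with each input weighted by $\mathbb E_\xi\|\delta_1\|^2$.

**Theorem 3.1 (removable sharpness is a BN loss).** *Let $\theta$ and $Q$ be arbitrary, with $\omega>0$ at every site. Let $\theta'$ range over all compositions of the maps (3) applied to $\theta$. Then*

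$$
R_Q(\theta)-\inf_{\theta'}R_Q(\theta')=\sum_{\rm sites}\omega\sum_j\big[m_j^2+(s_j-r_j)^2\big]. \tag{5}
$$

*Proof.* The map (3) preserves the input–output map of its site. It therefore preserves every $u_n$, every $\delta_n$, the covariance of $\xi$, and all gradients outside the site. By (4), it sends $g_{W_j}$ to $ag_{W_j}+cg_b$, divides $g_{\gamma_j}$ and $g_{\beta_j}$ by $a$, and changes no other entry of $g$. Channel $j$ thus contributes

$$
\omega\big[(am_j+c)^2+a^2s_j^2+r_j^2/a^2\big]
$$

to the sharpness, independently of the other channels. The infimum over $(a,c)$ is $2\omega s_jr_j$. Subtracting it from the value at $(1,0)$ gives (5). $\square$

**Reading the identity.** Each bracket in (5) is the squared 2-Wasserstein distance between $\mathcal N(m_j,s_j^2)$ and $\mathcal N(0,r_j^2)$. BN-based synthesis minimizes a loss of this form over the images, with the weights fixed. An optimizer that reduces sharpness minimizes it over the weights, with the real images fixed.

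## 4. Stored Statistical Priors for DFKD

### 4.1 Writing the Statistics

Consider SGD on all parameters,

$$
\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\hat g_t,
$$

where $\hat g_t$ averages the loss gradients of $B$ independent labeled examples. We fix $B$ and the ratio $\rho=2\lambda B/\eta\ge0$, and set

$$
U(\theta)=R_P(\theta)+\rho\|\theta\|^2 .
$$

For every channel of every site, define

$$
\begin{aligned}
\Psi^{\rm shift}_j(\theta,x)&=\mathbb E_\xi\langle g_{W_j},g_b\rangle+\rho\big(\beta_j-\langle W_j,b\rangle\big),\\
\Psi^{\rm scale}_j(\theta,x)&=\mathbb E_\xi\big[\|g_{W_j}\|^2-g_{\gamma_j}^2-g_{\beta_j}^2\big]+\rho\big(\gamma_j^2+\beta_j^2-\|W_j\|^2\big).
\end{aligned} \tag{6}
$$

Let $\Psi$ collect these entries. It can be evaluated on any image from the weights and $\rho$. By the proof of Theorem 3.1, the derivatives of $U$ along (3) in $c$ and $a$, at the identity, are $2\mathbb E_P\Psi_j^{\rm shift}$ and $2\mathbb E_P\Psi_j^{\rm scale}$.

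We call $\theta^\circ\in\Gamma$ *regular* if both of the following hold:

- The set $K=\{\zeta\in\Gamma:U(\zeta)\le U(\theta^\circ)+2\}$ is compact.
- Near $K$, the set $\Gamma$ is a smooth submanifold with tangent space $\ker\nabla^2L$.

For a finite training set and $\rho>0$, almost every choice of target logits makes every point of $\Gamma$ regular (Lemma A.1).

**Theorem 4.1 (SGD stores the moment equations).** *Assume the setup of Sec. 3.1, let $\theta^\circ$ be regular, and let $\|\theta_0-\theta^\circ\|\le\sqrt\eta$. Let $\Lambda$ be the maximum of $1+\|W\|_{\rm op}^2+\max_j(\gamma_j^2+\beta_j^2)$ over all sites and all points of $K$.*

*(i) There are constants $M,\eta_0>0$, independent of $\eta$ and $T$, with the following property. For $\eta\le\eta_0$ and $\tau=\eta^2T/(4B)\ge1$, some event $E$ of probability at least $1-M\tau\sqrt\eta$ satisfies*

$$
\mathbb E\Big[\mathbf 1_E\,\frac1T\sum_{t<T}\big\|\mathbb E_P\Psi(\theta_t,x)\big\|^2\Big]\le\frac{\Lambda\,U(\theta^\circ)}{4\tau}+M\sqrt\eta .
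$$

*(ii) For every $\varepsilon>0$ there is $\tau_0$ with the following property. Fix $\tau\ge\tau_0$, put $T=\lceil4B\tau/\eta^2\rceil$, and let $\eta\to0$. Then $\|\mathbb E_P\Psi(\theta_T,x)\|\le\varepsilon$ with probability tending to one, and $\operatorname{dist}(\theta_T,K)\to0$ in probability.*

The proof is in Sec. A of the supplementary material.

**Reading the bound.** The quantity $\|\mathbb E_Q\Psi(\theta,x)\|^2$ is a synthesis loss that the real data nearly minimize, so it can take the place of the BN loss. Part (i) covers most checkpoints at a finite step size, and part (ii) covers the final checkpoint. Neither assumes convexity, large width or Neural Collapse, and the backbone may change substantially during the run.

### 4.2 Reading the Statistics

Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $u_j$ under $P$ at the deepest site, for the current weights. Put $\varrho=\rho/\omega_0$ and $w_j=\|W_j\|^2/C$, and define

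$$
\begin{aligned}
\hat\mu_j&=\frac{\varrho(\langle W_j,b\rangle-\beta_j)-\beta_j}{\gamma_j},\\
\hat\sigma_j^2&=\frac{w_j(1+\hat\mu_j^2)-(\gamma_j\hat\mu_j+\beta_j)^2+\varrho(\|W_j\|^2-\gamma_j^2-\beta_j^2)}{\gamma_j^2-w_j}.
\end{aligned} \tag{7}
$$

**Corollary 4.2 (BN statistics in closed form).** *In the setting of Theorem 4.1(ii), let the teacher end in a deepest site and use labels from Table 1. Fix $\kappa,\varepsilon>0$. For every sufficiently large $\tau$, the following hold at $\theta_T$ with probability tending to one as $\eta\to0$.*

*(i) For all three losses, $|\hat\mu_j-\mu_j|\le\varepsilon$ on every channel with $|\gamma_j|\ge\kappa$.*

*(ii) For the square and sigmoid losses, $|\hat\sigma_j^2-\sigma_j^2|\le\varepsilon$ on every channel with $|\gamma_j|\ge\kappa$ and $|\gamma_j^2-w_j|\ge\kappa$.*

*At a point of $\Gamma$ with $\mathbb E_P\Psi=0$, these estimates are exact whenever their denominators are nonzero.*

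*Proof.* At the deepest site $\delta_1=\xi$. On $\Gamma$, its covariance is $F(z^*(x))$, which has trace $\omega_0$. Hence

$$
\mathbb E_P\Psi^{\rm shift}_j/\omega_0=\gamma_j\mu_j+\beta_j+\varrho(\beta_j-\langle W_j,b\rangle)=\gamma_j(\mu_j-\hat\mu_j).
$$

For the square and sigmoid losses, $F(z^*(x))=(\omega_0/C)I$, so

$$
\mathbb E_P\Psi^{\rm scale}_j/\omega_0=(\gamma_j^2-w_j)\sigma_j^2+(\gamma_j\mu_j+\beta_j)^2-w_j(1+\mu_j^2)+\varrho(\gamma_j^2+\beta_j^2-\|W_j\|^2).
$$

Setting both expressions to zero gives (7). At $\theta_T$, the covariance of $\xi$ is $F(z^*(x))+O(\operatorname{dist}(\theta_T,K))$, so both identities hold up to an error of that order. All weights and moments are bounded near $K$. The solutions are therefore Lipschitz in the left-hand sides when the denominators are at least $\kappa$ in absolute value. Theorem 4.1(ii) completes the proof. $\square$

**Reading the formula.** The nondegeneracy conditions can be checked from the weights. For $\rho=0$ they hold at equilibrium on every channel with $W_j\ne0$. Indeed, the equations give $\gamma_j^2\sigma_j^2=w_j(1+\sigma_j^2+\mu_j^2)$, which forces $\gamma_j^2>w_j>0$. This proves (1).

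Since $h=\gamma\odot u+\beta$, we also obtain the moments of the representation read by the head. These are the targets required by Proposition A.1 of [1] in its one-token case.

### 4.3 Distilling with the Statistics

Fix a teacher $\theta$ and a finite class $\mathfrak S$ of students, such as all finite-precision networks of a chosen architecture. Let $d(\mathcal S,x)\in[0,1]$ measure disagreement with the teacher, and put $\mathcal R_Q(\mathcal S)=\mathbb E_Qd(\mathcal S,x)$. Define

$$
\mathcal Q_\varepsilon=\{Q:\|\mathbb E_Q\Psi(\theta,x)\|\le\varepsilon\},\qquad
v_\varepsilon=\sup_{Q\in\mathcal Q_\varepsilon}\min_{\mathcal S\in\mathfrak S}\mathcal R_Q(\mathcal S).
$$

Let $v_{\rm BN}$ be the same supremum over all $Q$ that have the same deepest means and variances as $P$. It is the value of idealized adversarial distillation with oracle BN statistics.

**Theorem 4.3 (real-data guarantee and its optimality).**

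*(i) If $\mathcal Q_\varepsilon$ is nonempty, there is a random student, chosen without real data, with $\mathbb E\,\mathcal R_P(\mathcal S)\le v_\varepsilon$ for every $P\in\mathcal Q_\varepsilon$. In particular, this bound applies on the event of Theorem 4.1(ii).*

*(ii) Suppose that the loss is the square loss, only the deepest site is trained, and $\theta$ minimizes $U$ on $\Gamma$. For every random student and every $\kappa\in(0,1)$, there is a training distribution $P'$, with targets $\mathcal T_\theta$, for which $\theta$ is again such a minimizer and*

$$
\mathbb E\,\mathcal R_{P'}(\mathcal S)\ge v_{\rm BN}-\kappa .
$$

*If all denominators in (7) are nonzero, then $v_0=v_{\rm BN}$.*

*Proof.* (i) The risk vectors $(\mathcal R_Q(\mathcal S))_{\mathcal S\in\mathfrak S}$, for $Q\in\mathcal Q_\varepsilon$, form a bounded convex set that is defined without real data. Apply the minimax theorem to its closure and the simplex over $\mathfrak S$.

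(ii) By (4),

$$
U=C\Big(1+\sum_j\mathbb E_P(\gamma_ju_j+\beta_j)^2\Big)+\sum_j\|W_j\|^2\big(1+\mathbb E_Pu_j^2\big)+\rho\|\theta\|^2. \tag{8}
$$

This function depends on $P$ only through the channel means and variances. Choose $Q$ with the same moments as $P$ and with $\min_{\mathcal S}\mathcal R_Q(\mathcal S)\ge v_{\rm BN}-\kappa/2$. Let $P'=(1-\kappa/2)Q+(\kappa/2)P$.

Then $P'$ has the same function $U$. Its interpolating set contains $\theta$ and lies inside $\Gamma$, so $\theta$ remains a minimizer. Every student has risk at least $v_{\rm BN}-\kappa$ on $P'$.

Finally, (3) preserves $\Gamma$, so minimality gives $\mathbb E_P\Psi=0$. Since $F=I$ everywhere, the calculation in Corollary 4.2 applies to every $Q$. With nonzero denominators, $Q\in\mathcal Q_0$ therefore holds exactly when $Q$ has the moments (7). $\square$

**Reading Theorem 4.3.** Equation (8) explains why channel means and variances are the statistics that appear. In this setting they are all that the implicit regularizer sees of the data. The weights of a nondegenerate equilibrium teacher then have exactly the worst-case value of oracle BN statistics, for every student class.

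### 4.4 Can Semantic Priors Replace Them?

He et al. [1] conjecture that BN statistics help through the semantics they encode. The statistics also record how often each feature occurs, which tells a small student where to spend its capacity. The next result isolates this second role.

**Construction.** Fix $1\le k<n$ and $\varepsilon\in(0,1)$. The inputs are $e_1,\dots,e_n\in\mathbb R^n$. Their classes $c_i\in\{\pm1\}$ are independent and uniform, and their square-loss targets are $z^*(e_i)=c_i(1+i/n)$. Independently draw a uniform $k$-subset $J$ of the inputs, and set

$$
P=(1-\varepsilon)\operatorname{Unif}(J)+\varepsilon\operatorname{Unif}\{e_1,\dots,e_n\}.
$$

**Theorem 4.4 (separation from semantic priors).**

*(i) Let the teacher be a minimum-norm point of $\Gamma$ in any architecture, with ties broken independently of $J$. Give a procedure this teacher, all inputs with their classes, and any side information that is independent of $J$ given the classes. If it outputs a classifier from a fixed finite class $\mathfrak S$, its expected error on $P$ is at least*

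$$
\frac12-\sqrt{\frac{\ln|\mathfrak S|}{2n}} .
$$

*(ii) Let the teacher be one LN layer and a scalar head, trained as in Theorem 4.1(ii) with $\rho>0$ and any $\theta^\circ\in\Gamma$. For large $\tau$, with probability tending to one as $\eta\to0$, its weights yield a $k$-entry lookup table with error at most $\varepsilon$ on $P$.*

*Proof.* (i) The set $\Gamma$ does not depend on $J$, so the student is independent of $J$ given the classes. Averaging $P$ over $J$ gives the uniform distribution. The expected error is therefore

$$
\frac12-\frac1{2n}\mathbb E\sum_ic_i\mathcal S(e_i).
$$

The sub-Gaussian maximal inequality gives $\mathbb E\max_{\mathcal S\in\mathfrak S}\sum_ic_i\mathcal S(e_i)\le\sqrt{2n\ln|\mathfrak S|}$, which proves the bound.

(ii) LN gives $u(e_i)=a(e_i-\frac1n\mathbf 1)$ for a known $a>0$. Thus $\mathcal T_\theta(e_i)$ equals $aW_i\gamma_i$ plus a term independent of $i$. The targets are at least $1/n$ apart. On $\Gamma$, all but at most one channel must therefore have $|W_i\gamma_i|\ge1/(2an)$.

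To check regularity, suppose $\sum_i\alpha_i\nabla_\theta\mathcal T_\theta(e_i)=0$ at a point of $\Gamma$. The $b$-coordinate gives $\sum_i\alpha_i=0$, and the $W_j$-coordinate then gives $a\gamma_j\alpha_j=0$. Hence $\alpha$ has at most one nonzero entry, so $\alpha=0$. The Jacobian has full rank on $\Gamma$, and $\rho>0$ makes $K$ compact. Thus $\theta^\circ$ is regular.

Since $W$ is bounded on $K$, all gains except the smallest in absolute value stay bounded away from zero near $K$. Corollary 4.2(i) recovers their means $\mu_j=a(P(e_j)-1/n)$ to any fixed accuracy. The identity $\sum_j\mu_j=0$ gives the remaining mean.

The means on $J$ exceed all others by $a(1-\varepsilon)/k$, so the $k$ largest estimates identify $J$. The student stores the teacher's sign on these inputs. These signs are correct near $K$, so it can err only outside $J$. $\square$

**Reading the construction.** There are at most $(2n)^k$ lookup tables with a fixed default output. For $n\gg k\log n$, the same student class is thus near chance in (i) and nearly perfect in (ii). Part (i) allows text embeddings, spatial templates and the teacher's attribution maps. None of them says which inputs are frequent.

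## 5. Conclusion

A teacher without BN buffers can still contain channel statistics. The sharpness of an LN network includes a BN-type loss, and small-step label-noise SGD near a regular interpolating solution drives the affine parameters to values that encode the data. At the deepest layer, the means can be read off in closed form, and so can the variances for the square and sigmoid losses. For such teachers, a statistical prior is available from the weights and can supply information that semantic priors lack.

## References

[1] X. He, T. Chu, Z. Cheng, Y. Su, Q. Xia, G. Lu, J. Wang, W. Li. Beyond statistical priors: Architecture-agnostic data-free knowledge distillation via unified explicit semantics. arXiv:2608.09287, 2026.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[3] R. G. Lopes, S. Fenu, T. Starner. Data-free knowledge distillation for deep neural networks. arXiv:1710.07535, 2017.

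[4] H. Yin et al. Dreaming to distill: Data-free knowledge transfer via DeepInversion. CVPR, 2020.

[5] M. Haroush, I. Hubara, E. Hoffer, D. Soudry. The knowledge within: Methods for data-free model compression. CVPR, 2020.

[6] Y. Choi, J. Choi, M. El-Khamy, J. Lee. Data-free network quantization with adversarial knowledge distillation. CVPR Workshops, 2020.

[7] M.-T. Tran et al. NAYER: Noisy layer data generation for efficient and effective data-free knowledge distillation. CVPR, 2024.

[8] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

[9] Y. Refael, G. Smorodinsky, O. Lindenbaum, I. Safran. No prior, no leakage: Revisiting reconstruction attacks in trained neural networks. arXiv:2509.21296, 2025.

[10] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

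[11] T. P. Shirodkar, P. J. Narayanan. Algebraic dead directions in LayerNorm transformers: A forward-pass-only diagnostic at LLM scale. arXiv:2606.19491, 2026.

[12] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[13] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[14] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[15] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. NeurIPS, 2025.

[16] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[17] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

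[18] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[19] Y. LeCun, I. Kanter, S. Solla. Eigenvalues of covariance matrices: Application to neural-network learning. Physical Review Letters, 1991.

[20] R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. NeurIPS, 2019.

[21] Y. Cooper. Global minima of overparameterized neural networks. SIAM Journal on Mathematics of Data Science, 2021.

[22] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

---

# Supplementary Material

## Overview

Sec. A shows that regularity is generic and proves Theorem 4.1. Sec. B discusses other training procedures and the limits of the results.

## A. Theoretical Analysis of the Stored Statistics

The first lemma uses the Sard argument of Cooper [21].

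**Lemma A.1 (generic regularity).** *If $P$ has finite support and $\rho>0$, then for Lebesgue-almost every choice of target logits, every point of $\Gamma$ is regular.*

*Proof.* Consider the smooth map from $\theta$ to the logits of all training inputs, using centered logits for softmax. The set $\Gamma$ is the preimage of the target vector. By Sard's theorem, almost every target is a regular value. For such a target, $\Gamma$ is a submanifold whose tangent space is the kernel of the differential.

On $\Gamma$ we have $\nabla^2L=\mathbb E_P[(\partial_\theta\mathcal T)^\top F\,\partial_\theta\mathcal T]$. This matrix has the same kernel, because $F$ is positive definite on the relevant logit space. Finally, $\Gamma$ is closed and $U\ge\rho\|\theta\|^2$, so $K$ is compact. $\square$

*Proof of Theorem 4.1.* We use a perturbed test function [22]. All implicit constants are independent of $\eta$, $t$ and $T$.

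**Step 1: coordinates near $\Gamma$.** Put $U^\circ=U(\theta^\circ)$ and $K_1=\{\zeta\in\Gamma:U(\zeta)\le U^\circ+1\}$. For small $r>0$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth around the closed $4r$-neighborhood of $K_1$ and maps that neighborhood into $K$. Write

$$
\zeta=\pi(\theta),\qquad \nu=\theta-\zeta,\qquad H=\nabla^2L(\zeta),
$$

and let $\Pi$ be the orthogonal projector onto the tangent space at $\zeta$.

The matrix $H$ is uniformly positive definite on the normal space, and $\nabla L(\theta)=H\nu+O(\|\nu\|^2)$. After shrinking $r$, there is therefore $c>0$ such that, within distance $2r$ of $K_1$,

$$
c\|\nu\|^2\le L\le\|\nu\|^2/c,\qquad \|\nabla L\|^2\ge cL. \tag{S1}
$$

Let $t_*$ be the first time at which $\|\nu_t\|>r$ or $\zeta_t\notin K_1$. Before $t_*$, we have $\|\hat g_t\|\le G$ for a constant $G$. For small $\eta$, it follows that $t_*>0$ and that all iterates through time $t_*$ lie within $2r$ of $K_1$.

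At $\zeta\in\Gamma$, condition (2) makes each example's gradient centered with second moment $H$. Evaluating the same batch at $\theta$ changes its gradient by $O(\|\nu\|)$. Hence

$$
\mathbb E\hat g=\nabla L(\theta),\qquad \mathbb E\,\hat g\hat g^\top=H/B+O(\|\nu\|). \tag{S2}
$$

**Step 2: the iterates stay close to $\Gamma$.** Since $\lambda=O(\eta)$, for $t<t_*$ we have

$$
L(\theta_{t+1})\le L(\theta_t)-\eta\langle\nabla L(\theta_t),\hat g_t\rangle+O(\eta^2).
$$

Let $Z_t=\exp(L(\theta_t)/(G^2\eta))$. Hoeffding's lemma and (S1) give

$$
\mathbb E[Z_{t+1}\mid\theta_t]\le Z_t\exp\Big(-\frac{\|\nabla L(\theta_t)\|^2}{2G^2}+c'\eta\Big)\le e^{c'\eta}Z_t^{1-c\eta/2}
$$

for a constant $c'$. By Jensen's inequality, $a_t=\mathbb E[Z_t\mathbf 1_{t\le t_*}]$ satisfies $a_{t+1}\le e^{c'\eta}a_t^{1-c\eta/2}$. Since $a_0=O(1)$, induction gives $a_t\le\max(a_0,e^{2c'/c})$.

Together with (S1), this implies, for $k=1,2,3$,

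$$
\mathbb E\big[\|\nu_t\|^k\mathbf 1_{t\le t_*}\big]=O(\eta^{k/2}),\qquad
\mathbb E\max_{t\le T\wedge t_*}\|\nu_t\|^2=O(\eta\log T)=O(\tau\sqrt\eta). \tag{S3}
$$

For the second bound, use $\max_t\log Z_t\le\log\sum_tZ_t$ and Jensen's inequality.

**Step 3: a corrected test function.** Fix a smooth function $\varphi$ on $\mathbb R^p$, and let $\psi=\langle\nabla(\varphi\circ\pi),\nabla L\rangle$. On $\Gamma$, we have $\psi=0$ and $\nabla\psi=H\Pi\nabla\varphi=0$. Therefore

$$
\psi(\theta)=\nu^\top D\nu+O(\|\nu\|^3),\qquad D=\tfrac12(I-\Pi)\nabla^2\psi(\zeta)(I-\Pi).
$$

Since $H+\Pi$ is positive definite, the equation

$$
(H+\Pi)Y+Y(H+\Pi)=D
$$

has a unique solution $Y(\zeta)$, which is symmetric and smooth in $\zeta$. The projector $\Pi$ commutes with $H$, so uniqueness gives $Y=(I-\Pi)Y(I-\Pi)$. Thus $HY+YH=D$. Define

$$
V(\theta)=\varphi(\zeta)-\nu^\top Y(\zeta)\nu .
$$

The gradient of the subtracted term is $2Y\nu+O(\|\nu\|^2)$. Its inner product with $\nabla L$ is $\nu^\top D\nu+O(\|\nu\|^3)$. Consequently,

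$$
\langle\nabla V,\nabla L\rangle=O(\|\nu\|^3),\qquad \nabla V(\zeta)=\Pi\nabla\varphi(\zeta). \tag{S4}
$$

The Laplacian of $\langle\nabla V,\nabla L\rangle$ therefore vanishes at $\zeta$. Expanding it and using $\nabla L(\zeta)=0$ gives

$$
2\operatorname{tr}(H\nabla^2V)+\langle\nabla V,\nabla\Delta L\rangle=0 .
$$

On $\Gamma$ we have $\Delta L=R_P$, and $\nabla V(\zeta)$ is tangent to $\Gamma$. Hence

$$
\operatorname{tr}\big(H\nabla^2V(\zeta)\big)=-\tfrac12\langle\Pi\nabla\varphi,\nabla R_P\rangle(\zeta). \tag{S5}
$$

**Step 4: the drift along $\Gamma$.** For $t<t_*$, Taylor's theorem at $\theta_t$ gives

$$
V(\theta_{t+1})-V(\theta_t)=-\eta\langle\nabla V,\hat g_t\rangle-\eta\lambda\langle\nabla V,\theta_t\rangle+\tfrac{\eta^2}{2}\hat g_t^\top\nabla^2V\hat g_t+O(\eta^3).
$$

By (S2), (S4), (S5) and $\lambda=\rho\eta/(2B)$, the conditional mean of this increment is

$$
-\frac{\eta^2}{4B}\langle\Pi\nabla\varphi,\nabla U\rangle(\zeta_t)+O\big(\eta\|\nu_t\|^3+\eta^2\|\nu_t\|+\eta^3\big).
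$$

By (S3), the absolute values of these remainders have total expectation $O(T\eta^{5/2})=O(\tau\sqrt\eta)$.

At $\zeta_t$, the variable $\langle\nabla V,\hat g\rangle$ has second moment $\nabla V^\top H\nabla V/B=0$. The increment of $V$ is thus almost surely $O(\eta\|\nu_t\|+\eta^2)$. Its stopped martingale part has total variance $O(T\eta^3)=O(\tau\eta)$.

Now apply Doob's inequality, and use (S3) to replace $V(\theta_t)$ by $\varphi(\zeta_t)$. Since $\tau\ge1$ and $\|\theta_0-\theta^\circ\|\le\sqrt\eta$, we obtain

$$
\mathbb E\max_{t\le T\wedge t_*}\Big|\varphi(\zeta_t)-\varphi(\theta^\circ)+\frac{\eta^2}{4B}\sum_{i<t}\langle\Pi\nabla\varphi,\nabla U\rangle(\zeta_i)\Big|=O(\tau\sqrt\eta). \tag{S6}
$$

**Step 5: from the drift to the statistics.** Fix $\zeta\in K$. Combine the shift and scale velocities of (3) with coefficients $\alpha=(\alpha',\alpha'')$. The resulting vector $v$ is tangent to $\Gamma$, because (3) preserves the loss. At each site,

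$$
v_{\gamma_j}=\alpha''_j\gamma_j,\quad v_{\beta_j}=\alpha'_j+\alpha''_j\beta_j,\quad v_{W_j}=-\alpha''_jW_j,\quad v_b=-W\alpha' .
$$

Sites have disjoint parameters, so Cauchy–Schwarz gives $\|v\|^2\le\Lambda\|\alpha\|^2$. We also have $\langle\nabla U,v\rangle=2\langle\alpha,\mathbb E_P\Psi\rangle$. Taking $\alpha=\mathbb E_P\Psi$ yields

$$
\|\mathbb E_P\Psi(\zeta,x)\|^2\le\tfrac\Lambda4\|\Pi\nabla U(\zeta)\|^2. \tag{S7}
$$

**Step 6: part (i).** Take $\varphi=U$ in (S6), so that every summand is nonnegative. If $t_*\le T$, then either $\|\nu_{t_*}\|>r$ or the expression inside (S6) exceeds one. By Markov's inequality, (S3) and (S6), the event $E=\{t_*>T\}$ has probability $1-O(\tau\sqrt\eta)$.

Since $U\ge0$, (S6) at time $T$ gives

$$
\mathbb E\Big[\mathbf 1_E\frac1T\sum_{t<T}\|\Pi\nabla U(\zeta_t)\|^2\Big]\le\frac{U^\circ}{\tau}+O(\sqrt\eta).
$$

Replacing $\zeta_t$ by $\theta_t$ changes $\|\mathbb E_P\Psi\|^2$ by $O(\|\nu_t\|)$. Part (i) now follows from (S3) and (S7).

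**Step 7: part (ii).** Let $\bar\zeta$ solve $\bar\zeta'=-\Pi\nabla U(\bar\zeta)$ on $\Gamma$, with $\bar\zeta(0)=\theta^\circ$. The function $U$ does not increase along this flow. The solution therefore stays in $K_1$ and exists for all time.

The function $\|\Pi\nabla U(\bar\zeta(\tau))\|^2$ is Lipschitz in $\tau$ and has integral at most $U^\circ$. It must tend to zero. By (S7), there is $\tau_0\ge1$ such that

$$
\|\mathbb E_P\Psi(\bar\zeta(\tau),x)\|\le\varepsilon/2\qquad\text{for all }\tau\ge\tau_0 .
$$

Fix such a $\tau$, and apply (S6) to each coordinate function. On $E$, the points $\zeta_t$ follow the Euler scheme of this flow, with step $\eta^2/(4B)$ and a maximal cumulative error that tends to zero in probability. The vector field is Lipschitz on $K$, so the discrete Gronwall inequality gives $\zeta_T\to\bar\zeta(\tau)$ in probability. Since $\mathbb P(E)\to1$, (S3) gives $\theta_T\to\bar\zeta(\tau)$ in probability as well. Continuity of $\Psi$ proves part (ii). $\square$

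## B. Extended Discussions and Limitations

**On Adam.** Li, Wen and Lyu [15, Lemma 5.1] consider label noise, no weight decay and a vanishing Adam stabilizer. They show that every fixed point of Adam's limiting flow is a critical point on $\Gamma$ of $\sum_i\sqrt{H_{ii}}$. Such points also determine the deepest statistics.

**Proposition B.1 (statistics at Adam's fixed points).** *For square loss, let $\theta\in\Gamma$ be a critical point of $\sum_i\sqrt{H_{ii}}$ along the maps (3). Every deepest channel with $W_j\ne0$ and $\mathbb E_Ph_j^2>0$ has $\mu_j=-\beta_j/\gamma_j$. Its standard deviation is the unique positive solution of*

$$
C|\gamma_j|\sigma_j=\|W_j\|\Big(1+\sqrt{\sigma_j^2+\mu_j^2}\Big).
$$

*Proof.* By (4), the terms affected by (3) sum to

$$
C\sqrt{\mathbb E_P(ah_j+c)^2}+\frac{\|W_j\|}{a}\Big(1+\sqrt{\mathbb E_Pu_j^2}\Big).
$$

Stationarity in $c$ gives $\mathbb E_Ph_j=0$, so $\gamma_j\ne0$ and $\sigma_j>0$. Stationarity in $a$ gives the displayed equation. Its solution is unique because $(1+\sqrt{\sigma^2+\mu_j^2})/\sigma$ is strictly decreasing in $\sigma>0$. $\square$

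This describes the fixed points. We do not prove that Adam reaches them.

**On other gradient noise.** Without (2), part of the mechanism survives as the broken conservation law of [16, 17]. For any loss, (4) implies $\langle W_j,\hat g_{W_j}\rangle=\gamma_j\hat g_{\gamma_j}+\beta_j\hat g_{\beta_j}$. The imbalance $I_j=\|W_j\|^2-\gamma_j^2-\beta_j^2$ therefore follows the exact update

$$
I_j\leftarrow(1-\eta\lambda)^2I_j+\eta^2\big(\|\hat g_{W_j}\|^2-\hat g_{\gamma_j}^2-\hat g_{\beta_j}^2\big).
$$

For $0<\eta\lambda<1$, this is a scaled running average of gradient-weighted second moments. Our recovery of the mean and our guarantee for a single checkpoint both use (2).

**On the scope of the results.** The LN teachers in [1] were trained with AdamW, label smoothing and Mixup. Our theorems do not cover that recipe, and we have run no experiments. The constants $M$ and $\eta_0$ depend on the network and the data, and the formulas require the ratio $\rho$ to be known.

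At hidden sites, the stored moments are weighted by backpropagated gradients. For multiclass softmax, the deepest second-moment equation has class-dependent weights. Both can be used in synthesis through (6), but they are not ordinary BN moments. Finally, Theorem 4.3 gives no efficient algorithm, and its bound is large when many distributions with the stored moments call for different students.
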